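\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\ol}{\overline}

\begin{document}
\title{A Short Convergence Analysis of Multi-task Partial Diffusion APA over Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-task partial diffusion affine projection algorithm (APA) lets clusters of nodes estimate related parameter vectors while exchanging only some of their coefficients. Gogineni and Chakraborty analyzed it in the mean and, through a block Kronecker expansion, in the mean square. This paper obtains their stability results, bias, learning curve and steady-state deviation by a shorter route, under the same independence assumptions. Composing the updates in reverse order, a classical device, preserves the distribution of the error and produces a Cauchy sequence. Mean-square convergence thus follows from one identity, and mean convergence comes with it. A separate convexity argument adds an explicit step-size range for mean-square stability, with no small step-size approximation.
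\end{abstract}

\section{Introduction}
In an adaptive network, each node refines an estimate from its own data stream and from the estimates of its neighbors. Diffusion strategies do this by alternating a local update with a local average \cite{sayed}. They were first developed for \emph{single-task} networks, in which all nodes seek one vector.

In a \emph{multi-task} network, different clusters seek different but related vectors. Diffusion LMS for this setting was studied in \cite{crs}, its asynchronous version in \cite{nassif}, and its APA version in \cite{gcfull}. Since every exchange costs bandwidth and power, partial diffusion \cite{pdlms,pdrls} sends only $M$ of the $L$ coefficients at a time.

Gogineni and Chakraborty \cite{gc} combined these ideas in the multi-task partial diffusion APA. Their main result has two parts. The first is a spectral criterion for mean stability, with a sufficient step-size bound and a formula for the bias. The second is that the algorithm is mean-square stable whenever a certain $L^2N^2\times L^2N^2$ matrix $F$ is stable, with formulas for the learning curve and the steady-state mean-square deviation (MSD). The proof of the second part has the same pattern as those in \cite{crs,nassif,gcfull}. It vectorizes a variance relation, iterates it, and bounds a convolution of the mean error with the powers of $F$. This last step needs mean stability as a separate input.

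In this paper we prove mean-square convergence directly, from identity \eqref{key} below. The argument needs no vectorization, cross terms, convolution estimate or prior mean analysis. The performance formulas then follow by expanding one square. The reversal device is classical for random recursions \cite{vervaat,df}, as are mean-square series solutions of random coefficient autoregressions \cite{nq}. Convergence in distribution of LMS-type filters was studied in \cite{bitmead}. What we contribute is the resulting simplification of the network analysis. For the mean step-size bound we keep the block maximum norm argument of \cite{crs,nassif}, but apply it one node at a time, which removes the restriction to equal step-sizes. Theorems 1 and 2 together give the result of \cite{gc}. Theorem 3 is an addition on which they do not depend. All proofs are self-contained.

\section{Multi-task Network and Problem Formulation}
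Each node $k\in\{1,\dots,N\}$ observes a regressor $u_k(n)\in\mathbb{R}^L$ and a noisy measurement of $u_k^T(n)w_k^\star$. Stacking the latest $P$ observations gives
\begin{equation}
d_k(n)=U_k(n)w_k^\star+v_k(n),
\end{equation}
where $U_k(n)$ has rows $u_k^T(n),\dots,u_k^T(n-P+1)$ and $v_k(n)$ is noise. Node $k$ has neighborhood $\cN_k$ and belongs to the cluster $\cC(k)$. The vector $w_k^\star$ is constant on each cluster.

The combination weights $a_{lk}\ge0$ are supported on $l\in\cN_k\cap\cC(k)$, and the regularization weights $\rho_{kl}\ge0$ on $l\in\cN_k\setminus\cC(k)$. Both sum to one over $l$. If $k$ has no neighbor outside its cluster we put $\rho_{kk}=1$, which has no effect on the updates.

\subsection{The partial diffusion updates}
Fix step-sizes $\mu_k>0$, regularization parameters $\eta_k\ge0$, a constant $\varepsilon>0$ and deterministic initial vectors $w_k(0)$. With $W_k(n)=[\varepsilon I+U_k(n)U_k^T(n)]^{-1}U_k(n)$, the algorithm is
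\begin{equation}\label{alg}
\begin{split}
\psi_k(n+1)&=w_k(n)+\mu_kW_k^T(n)[d_k(n)-U_k(n)w_k(n)]
+\mu_k\eta_k\sum_l\rho_{kl}S_l(n)[w_l(n)-w_k(n)],\\
w_k(n+1)&=\psi_k(n+1)+\sum_la_{lk}S'_l(n)[\psi_l(n+1)-\psi_k(n+1)].
\end{split}
\end{equation}
The diagonal zero-one matrices $S_l(n)$ and $S_l'(n)$ mark the entries that node $l$ sends. Put $p=M/L$. As in \cite{gc}, the selection $S(n)=(S_l(n))_l$ follows one of three schemes, each with $E[S_l(n)]=pI$:
\begin{itemize}
\item \emph{Uncoordinated:} the nodes choose independent, uniformly random sets of $M$ entries.
\item \emph{Coordinated:} all nodes use the same uniformly random set of $M$ entries.
\item \emph{Periodic}, as modeled by the moments in \cite{gc}: all entries of all nodes are sent with probability $p$, and otherwise none are.
\end{itemize}
The algorithm in \cite{gc} is written with $S'(n)=S(n)$, while its analysis takes the two steps to be independent. We allow $S'(n)$ to be either $S(n)$ or an independent copy of it, and say where the choice matters.

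\section{Performance Analysis}
We first write \eqref{alg} as one random affine recursion, and then study its first and second moments. Norms are Euclidean or spectral, $\|x\|_\Sigma^2=x^T\Sigma x$, and $\rho(\cdot)$ is the spectral radius.

\subsection{Global Error Model}
Let $w(n)$, $w^\star$ and $v(n)$ stack the node vectors. Let $U(n)$, $W(n)$, $Z(n)$, $D$ and $\bet$ be block diagonal, with blocks $U_k(n)$, $W_k(n)$, $Z_k(n)=W_k^T(n)U_k(n)$, $\mu_kI_L$ and $\eta_kI_L$. A bar denotes expectation, and we omit the time index when only the distribution matters. The assumptions are as follows.
\begin{itemize}
\item[A1.] The tuple $(U(n),v(n),S(n),S'(n))$ is independent of $w(n)$, and its distribution does not depend on $n$.
\item[A2.] $U(n)$, $v(n)$ and the pair $(S(n),S'(n))$ are mutually independent. The noise has mean zero and finite covariance $\Lambda_v$, and $E[u_k(n)u_k^T(n)]\succ0$.
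\item[A3.] $S(n)$ and $S'(n)$ are independent.
\end{itemize}
These spell out the working assumptions of \cite{gc}. There, as here, A1 is an idealization, because successive data windows overlap. Positive definiteness is tacit in \cite{gc}. It is used only for the step-size bounds, which would fail for zero regressors. We assume A1 and A2 throughout, and A3 only where stated.

Define two matrices by their action on block vectors:
\begin{equation}\label{BQ}
(\cQ(n)x)_k=\sum_l\rho_{kl}S_l(n)(x_l-x_k),\qquad
(\cB(n)x)_k=x_k+\sum_la_{lk}S_l'(n)(x_l-x_k).
\end{equation}
Since $w^\star$ is constant on clusters, $\cB(n)w^\star=w^\star$. Subtracting \eqref{alg} from $w^\star$ therefore shows that $\wt(n)=w^\star-w(n)$ satisfies
\begin{equation}\label{rec}
\wt(n+1)=G(n)\wt(n)-b(n),
\end{equation}
where, at each time,
\begin{equation}
G=\cB[I-DZ+D\bet\cQ],\qquad b=\cB DW^Tv+r,\qquad r=\cB D\bet\cQ w^\star .
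\end{equation}
A singular value $s$ of $U_k$ gives a singular value $s/(\varepsilon+s^2)$ of $W_k$ and an eigenvalue $s^2/(\varepsilon+s^2)$ of $Z_k$. Hence $0\preceq Z_k\preceq I$, the matrix $G$ is bounded, and $E\|b\|^2<\infty$. Also $x^TZ_kx=0$ only when $U_kx=0$, so A2 gives $\ol Z_k\succ0$.

\subsection{Mean Behavior}
By \eqref{rec}, the mean error $m(n)=E[\wt(n)]$ obeys
\begin{equation}
m(n+1)=\ol G\,m(n)-\ol r .
\end{equation}
Mean stability means that $m(n)$ tends to a limit that does not depend on $w(0)$. Two solutions differ by $\ol G^{\,n}$ times their initial difference, so this requires $\rho(\ol G)<1$. Conversely, if $\rho(\ol G)<1$, every solution tends to the constant solution
\begin{equation}\label{bias}
m(\infty)=(\ol G-I)^{-1}\ol r .
\end{equation}

Put $\cA=[a_{lk}]\otimes I_L$ and $\cP=[\rho_{kl}]\otimes I_L$. From \eqref{BQ}, $\ol\cB=(1-p)I+p\cA^T$ and $\ol\cQ=p(\cP-I)$. Under A3,
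\begin{equation}\label{Gbar}
\ol G=\ol\cB\,[I-D\ol Z+D\bet\ol\cQ],\qquad \ol r=\ol\cB D\bet\ol\cQ w^\star .
\end{equation}
Now suppose that
\begin{equation}\label{meanstep}
0<\mu_k<\frac{2}{\lambda_{\max}(\ol Z_k)+2\eta_kp}\qquad\text{for every }k.
\end{equation}
With $t_k=\mu_k\eta_kp$, this says $0\prec\mu_k\ol Z_k\prec2(1-t_k)I$, so $\|(1-t_k)I-\mu_k\ol Z_k\|<1-t_k$. Let all blocks of $x$ have norm at most one. The bracket in \eqref{Gbar} maps $x$ to the vector with blocks
\[
[(1-t_k)I-\mu_k\ol Z_k]x_k+t_k\sum_l\rho_{kl}x_l ,
\]
each of norm less than $(1-t_k)+t_k=1$, and $\ol\cB$ only averages these blocks. Thus $\ol G$ is a strict contraction for the norm $\max_k\|x_k\|$. We have proved the following.

\begin{theorem}
The algorithm is mean stable if and only if $\rho(\ol G)<1$, and its asymptotic bias is then \eqref{bias}. Under A3, $\ol G$ and $\ol r$ are given by \eqref{Gbar}, and \eqref{meanstep} is sufficient for mean stability.
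\end{theorem}

For $\mu_k=\mu$ and $\eta_k=\eta$, condition \eqref{meanstep} is the bound $\mu<2/(\max_k\lambda_{\max}(\ol Z_k)+2\eta p)$ of \cite[(24)]{gc}.

\subsection{Mean-Square Behavior}
Define a linear map on $NL\times NL$ matrices by
\begin{equation}
\cF\Sigma=E[G^T\Sigma G].
\end{equation}
The matrix $F$ of \cite[(42)]{gc} represents $\cF$ in block-vectorized coordinates, so $F$ is stable exactly when $\rho(\cF)<1$. Assume that this holds.

\emph{Convergence.} By A1, the distribution of $\wt(n)$ determines that of $\wt(n+1)$. We may therefore take the affine maps $T_n(x)=G(n)x-b(n)$ to be i.i.d.\ without changing the distribution of any $\wt(n)$. Write $x_0=\wt(0)$. Then $\wt(n)=T_{n-1}\circ\dots\circ T_0(x_0)$ has the same distribution as the reversed composition
\[
y(n)=T_0\circ\dots\circ T_{n-1}(x_0).
\]
The vectors $y(n+1)$ and $y(n)$ are the values of one affine map at $T_n(x_0)$ and at $x_0$. Hence
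\[
y(n+1)-y(n)=G(0)\cdots G(n-1)\,[T_n(x_0)-x_0].
\]
Take the squared norm and average over $T_0,T_1,\dots,T_n$ in turn:
\begin{equation}\label{key}
E\|y(n+1)-y(n)\|^2=E\|T_0(x_0)-x_0\|^2_{\cF^nI}.
\end{equation}
The right side decays geometrically, so $y(n)$ is a Cauchy sequence in mean square. Its first and second moments, which are those of $\wt(n)$, therefore converge.

Adding $x$ to $x_0$ adds $G(0)\cdots G(n-1)x$ to $y(n)$, and this term has mean square $\|x\|^2_{\cF^nI}\to0$. So the limits do not depend on $w(0)$. In particular the algorithm is mean stable.

\emph{Performance formulas.} For symmetric $\Sigma$, define the linear functionals
\[
V_n(\Sigma)=E\|\wt(n)\|^2_\Sigma,\qquad
h(\Sigma)=E\|\cB DW^Tv\|_\Sigma^2+E\|r\|^2_\Sigma,\qquad
\alpha_n(\Sigma)=2E[r^T\Sigma G]\,m(n).
\]
Expand the square in \eqref{rec}. The terms linear in $v$ have mean zero, so
\begin{equation}\label{var}
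V_{n+1}=V_n\cF+h-\alpha_n ,
\end{equation}
where juxtaposition is composition. We already know that every term converges. With $\cI$ the identity map, the limit is
\begin{equation}\label{ss}
V_\infty=(h-\alpha_\infty)(\cI-\cF)^{-1}.
\end{equation}
For the learning curve, \eqref{var} gives $V_n=V_0\cF^n+\sum_{i=0}^{n-1}(h-\alpha_{n-1-i})\cF^i$. Insert this on the right of $V_{n+1}-V_n=V_n(\cF-\cI)+h-\alpha_n$. The terms in $h$ telescope, leaving
\begin{equation}\label{curve}
V_{n+1}=V_n+h\cF^n-V_0(\cI-\cF)\cF^n-\alpha_n-\Gamma_n .
\end{equation}
Here $\Gamma_n=\sum_{i=0}^{n-1}\alpha_{n-1-i}\cF^i(\cF-\cI)$, so that $\Gamma_0=0$ and $\Gamma_{n+1}=\Gamma_n\cF+\alpha_n(\cF-\cI)$. This completes the proof of the following.

\begin{theorem}
If $\rho(\cF)<1$, the algorithm is stable in the mean and in the mean square. For every $\Sigma\succeq0$ and every $w(0)$, the sequence $E\|\wt(n)\|_\Sigma^2$ follows \eqref{var} and \eqref{curve} and converges to the value $V_\infty(\Sigma)$ given by \eqref{ss}. The steady-state network MSD is $V_\infty(I/N)$.
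\end{theorem}

In the notation of \cite{gc}, with $\sigma=\mathrm{bvec}\{\Sigma\}$, we have $h(\Sigma)=(\gamma+r_b)^T\sigma$, and $\alpha_n(\Sigma)$ is the sum of the two cross terms $\boldsymbol{\alpha}_1^T(n)\sigma+\boldsymbol{\alpha}_2^T(n)\sigma$. Thus \eqref{var}, \eqref{ss} and \eqref{curve} are the variance relation, steady-state formula and transient recursion of that paper. Their proof did not use A3.

\emph{Explicit coefficients.} For numerical work one wants $\cF$, $h$ and $\alpha_n$ in terms of the network weights. For symmetric $\Sigma$, put
\[
X=E[\cB^T\Sigma\cB],\qquad Y=E[\cQ^T\bet DXD\bet\cQ],\qquad K=\ol\cQ^{\,T}\bet DX(I-D\ol Z).
\]
Under A3 we can average over $\cB$ first, which gives
\begin{equation}
\begin{split}
\cF\Sigma&=E[(I-DZ)^TX(I-DZ)]+K+K^T+Y,\\
h(\Sigma)&=\mathrm{Tr}\big(DXD\,E[W^T\Lambda_vW]\big)+\|w^\star\|_Y^2,\qquad
\alpha_n(\Sigma)=2w^{\star T}(K+Y)m(n).
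\end{split}
\end{equation}
Both $X$ and $Y$ come from one formula. By \eqref{BQ}, each of $\cB$ and $\cQ$ has the form $C=C_0+\sum_is_iC_i$, where the $s_i$ are its $NL$ selection bits. If $s_i$ selects entry $j$ of node $l$, then $(C_ix)_k$ is $e_je_j^T(x_l-x_k)$ times $a_{lk}$ or $\rho_{kl}$, respectively, where $e_j$ is the $j$th unit vector. For any fixed matrix $R$,
\begin{equation}
E[C^TRC]=\ol C^{\,T}R\,\ol C+\sum_{i,i'}\big(E[s_is_{i'}]-p^2\big)C_i^TRC_{i'} .
\end{equation}
In the coordinated scheme, $E[s_is_{i'}]$ is $p$ when the two bits refer to the same entry position, and $p(M-1)/(L-1)$ otherwise. In the uncoordinated scheme it has these values within a node and is $p^2$ across nodes. In the periodic scheme it is always $p$.

\subsection{A Step-Size Range for Mean-Square Stability}
In \cite{gc}, stability of $F$ is left as a hypothesis. We now show that it holds whenever
\begin{equation}\label{msstep}
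0<\mu_k<\frac{2}{1+2\eta_k}\qquad\text{for every }k .
\end{equation}
Following \cite{cs,zs}, we use convexity to control the largest mean-square error among the nodes. Here convexity is applied entry by entry, to accommodate the selections.

Put $c_k=1-\mu_k\eta_k$, $\nu_k=\mu_k/c_k$ and $\lambda_k=\lambda_{\min}(\ol Z_k)\in(0,1]$. By \eqref{msstep}, $0<c_k\le1$ and $0<\nu_k<2$. Let $x$ be a random block vector, independent of $(U,S,S')$, with $E\|x_k\|^2\le1$ for all $k$. Put $z_k=(I-\nu_kZ_k)x_k$. Since $Z_k^2\preceq Z_k$,
\begin{equation}\label{local}
E\|z_k\|^2\le1-\nu_k(2-\nu_k)\lambda_k .
\end{equation}
From the definition of $G$,
\begin{equation}
Gx=\cB(I-D\bet)\,z+\cB D\bet(I+\cQ)\,x .
\end{equation}
The matrices $\cB$ and $I+\cQ$ are nonnegative with unit row sums, and link only entries in the same position. So entry $j$ of $(Gx)_k$ is a convex combination of the $j$th entries of the vectors $z_l$ and $x_l$.

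The weights of this combination depend only on the selection bits at position $j$. They are thus independent of $(x,z)$, and their distribution is the same for every $j$. The mean weight on $z_l$ is $\beta_{kl}c_l$, where $\ol\cB=[\beta_{kl}]\otimes I_L$. Call the mean weight on $x_l$ $\beta'_{kl}$, so that $\sum_l(\beta_{kl}c_l+\beta'_{kl})=1$. Apply convexity of the square, take expectations, sum over $j$ and use \eqref{local}:
\[
E\|(Gx)_k\|^2\le\sum_l\big(\beta_{kl}c_lE\|z_l\|^2+\beta'_{kl}E\|x_l\|^2\big)
\le1-\sum_l\beta_{kl}\,\mu_l(2-\nu_l)\lambda_l\le\theta,
\]
where
\begin{equation}\label{theta}
\theta=1-\min_l\,\mu_l(2-\nu_l)\lambda_l<1 .
\end{equation}
By scaling and iteration, a product $\Pi$ of $n$ independent copies of $G$ satisfies $E\|\Pi x\|^2\le N\theta^n$ for every fixed unit vector $x$. Since $\cF^n\Sigma=E[\Pi^T\Sigma\Pi]$, the Cauchy--Schwarz inequality gives $\|\cF^n\Sigma\|\le N\theta^n\|\Sigma\|$ for every $\Sigma$. We have proved the following.

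\begin{theorem}
Under \eqref{msstep}, $\rho(\cF)\le\theta<1$, with $\theta$ as in \eqref{theta}. Theorem 2 then applies for every $p$ and all three selection schemes, whether $S'(n)$ equals $S(n)$ or is independent of it.
\end{theorem}

\section{Examples}
Two exact calculations show the scope of the step-size conditions.

\emph{The bound \eqref{msstep} cannot be raised in general.} Take two linked single-node clusters with common $\mu$ and $\eta$, with $L=M=P=1$ and $u_k(n)=\pm1$. Then $G$ is deterministic and has the eigenvalue $1-\mu[(1+\varepsilon)^{-1}+2\eta]$. If $\mu>2/(1+2\eta)$, this is less than $-1$ for small $\varepsilon$.

\emph{The role of A3 in \eqref{meanstep}.} Suppose that $S'=S$. In the uncoordinated scheme, block row $k$ of $\cB$ uses only selections from $\cC(k)$. It multiplies only block rows of $\cQ$ indexed by $\cC(k)$, and these use selections from other clusters. So \eqref{Gbar}, and with it all of Theorem 1, remains valid.

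In the coordinated scheme, however, A3 cannot be dropped. Take clusters $\{1,2\}$ and $\{3,4\}$, with $a_{kk}=1/4$, weight $3/4$ on the other node of the cluster, and $\rho_{13}=\rho_{31}=\rho_{24}=\rho_{42}=1$. Take $L=4$, $M=P=1$ and standard Gaussian regressors, so that $p=1/4$ and $\ol Z_k=\zeta I$ for some $\zeta>0$. Choose $\mu\zeta=1/4$ and $\mu\eta=3$. Then $\mu(\zeta+2\eta p)=7/4$, so \eqref{meanstep} holds. But the common selection matrix is idempotent, which gives $E[\cB\cQ]=p\cA^T(\cP-I)$. On the vector $(1,-1,-1,1)^T\otimes e_1$, the matrices $\cA^T$, $\cP$ and $\ol\cB$ act as $-1/2$, $-1$ and $5/8$. Hence $\ol G$ has the eigenvalue
\[
\tfrac58\cdot\tfrac34+\tfrac34\cdot\big(-\tfrac12\big)\cdot(-2)=\tfrac{39}{32}>1 .
\]
When a coordinated selection is reused in both steps, stability is still guaranteed by \eqref{msstep}.

\section{Conclusions}
The mean and mean-square results of \cite{gc} for multi-task partial diffusion APA have been derived without block Kronecker calculus. After the order of the updates is reversed, stability of $F$ gives convergence of both moments at once, and the performance formulas follow from a single variance relation. Under the same assumptions, $F$ is stable whenever $0<\mu_k<2/(1+2\eta_k)$, however few coefficients are exchanged.

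\end{document}
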